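\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[The critical dimension for centroid quantizers]{The critical dimension for centroid quantizers of a nonuniform distribution on a Cantor dust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roychowdhury's construction of quantizers for a nonuniform distribution on the four-corner Sierpi\'nski carpet passes through the centroids of the four basic squares and then splits the heavier squares. We study how far these steps remain optimal in $\R^d$, for $2^d$ corner cubes of ratio $r$, the upper cubes being $\kappa\ge1$ times as heavy as the lower ones. For his parameters $r=\frac13$, $\kappa=3$, the centroids form the unique optimal set of $2^d$-means if $2\le d\le1000$, and are not optimal if $d\ge200000$. For fixed $\kappa$ and $r\to0$, the critical dimension is asymptotic to $\frac4{e^4+1}e^{2/r^2-2/r}\log\frac1r$; if $\kappa>1$, the same threshold governs the first $2^{d-1}$ splittings. For $\kappa\le c/r^2$ with fixed $c<2$, the logarithm of the critical dimension is $\frac2{r^2}-\frac2r-\frac\kappa2+O(\log\frac1r)$ as $r\to0$. For $\kappa>2/r^2$ the centroids fail already in the plane.
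\end{abstract}

\maketitle

\section{Introduction}

In quantization one replaces a random vector by the nearest element of a finite set, and tries to choose the set so that little is lost; see \cite{GL1} for the general theory. For a compactly supported Borel probability measure $P$ on $\R^d$ and a finite set $\alpha\subset\R^d$, write
\[
V(\alpha)=\int\min_{a\in\alpha}\|x-a\|^2\,dP(x),\qquad V_n=\min\{V(\alpha):1\le\operatorname{card}(\alpha)\le n\}.
\]
The number $V_n$ is the $n$th \emph{quantization error}. A minimizer is an \emph{optimal set of $n$-means}, and $\mathcal C_n$ denotes the family of minimizers. The \emph{Voronoi region} of $a\in\alpha$ consists of the points for which $a$ is a nearest element of $\alpha$.

For several self-similar measures the optimal sets follow the construction of the fractal. Graf and Luschgy showed that for the Cantor distribution they consist of centroids of basic intervals (see \cite{GL2}), and L.~Roychowdhury treated a nonuniform Cantor distribution (see \cite{R2}). Kreitmeier solved the problem for uniform distributions on Cantor-like sets in higher dimensions, under a separation condition and a monotonicity condition on the first error differences (see \cite K). \c C\"omez and M.~K.~Roychowdhury studied the uniform distribution on the planar Cantor dust of ratio $\frac13$ (see \cite{CR}). In \cite{R1}, M.~K.~Roychowdhury considered the same set, there called a Sierpi\'nski carpet, with weights $\frac18,\frac18,\frac38,\frac38$. His set of four-means consists of the centroids of the four basic squares, and his induction formula next cuts the two heavy squares into halves, one after the other.

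We ask in which dimensions these steps give optimal sets. Let $d\ge2$, $0<r\le\frac13$, $\kappa\ge1$ and $I=\{-1,1\}^d$. For $\xi\in I$ put
\[
S_\xi(x)=rx+\tfrac{1-r}2\big(\xi+(1,\dots,1)\big),\qquad J_\xi=S_\xi([0,1]^d).
\]
Call $\xi$ and the \emph{basic cube} $J_\xi$ \emph{light} if $\xi_d=-1$ and \emph{heavy} if $\xi_d=1$. Let $p_\xi$ be $p_-=2^{1-d}/(1+\kappa)$ in the first case and $p_+=\kappa p_-$ in the second, and let $P=\sum_\xi p_\xi P\circ S_\xi^{-1}$ be the associated self-similar probability measure. The measure of \cite{R1} is the case $d=2$, $r=\frac13$, $\kappa=3$.

Let $\alpha_0$ be the set of the centroids of the $2^d$ basic cubes. To \emph{split} a heavy cube is to bisect it perpendicularly to one of the first $d-1$ axes and to replace its centroid by the centroids of the halves. For $0\le k\le2^{d-1}$, let $\mathcal S_k$ be the family of sets obtained from $\alpha_0$ by splitting $k$ heavy cubes. For the measure of \cite{R1}, these are the sets of four-, five- and six-means given there. Let $d_*(r,\kappa)$ be the largest $d\ge2$ for which $\alpha_0\in\mathcal C_{2^d}$, with $d_*=1$ if there is none. We shall see that $d_*$ is finite and that $\alpha_0$ is optimal exactly when $2\le d\le d_*$.

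In Theorem~\ref{T1} we prove that
\[
1000\le d_*(\tfrac13,3)<200000 .
\]
In dimension $1000$ the diameter of a basic cube is more than $31$ times the gap between neighboring cubes, so the cubes are far from being well separated. In Theorem~\ref{T2} we prove that, for fixed $\kappa$ and $r\to0$,
\begin{equation}\label{D}
d_*(r,\kappa)\sim D(r):=\frac4{e^4+1}\,e^{2/r^2-2/r}\log\frac1r .
\end{equation}
If $\kappa>1$, the same theorem gives $\mathcal C_{2^d+k}=\mathcal S_k$ for all $0\le k\le2^{d-1}$ up to dimension $(1-o(1))D(r)$, and shows that none of these sets is optimal beyond $(1+o(1))D(r)$. Theorem~\ref{T3} describes the effect of strong nonuniformity. It implies that if $r\to0$ and $\kappa r^2\to c$, then $r^2\log d_*$ tends to $2-\frac c2$ for $c<2$ and to $0$ for $c>2$. Our optimality results concern only $2^d\le n\le3\cdot2^{d-1}$.

That a product quantizer should lose in sufficiently high dimension is suggested by Shannon's source coding theorem \cite{Sh}. For the uniform distribution on a sphere, Pronzato and Zhigljavsky report that random quantizers beat the $2^d$-point factorial designs from $d=7$ on (see \cite{PZ}). We know of no earlier estimate of the critical dimension for a Cantor measure.

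Our lower bounds use the dual of the $k$-median linear program, in the manner of Awasthi et al.\ \cite{ABC} and of Del Pia and Ma \cite{DM}. They verify the dual constraint for clusters in disjoint balls, while here it must be verified for $2^d$ clusters whose enclosing balls overlap heavily. Our upper bounds combine random coding with an idea familiar from matrix embedding in steganography (see \cite{FS}). Sending a point across one gap has a bounded cost, but the choice of the gap carries about $\log d$ units of information, and these can be used to describe other coordinates more accurately.

\section{Preliminaries}

Let $\xi^{(0)},\xi^{(1)},\dots$ be independent with law $(p_\xi)$. After a translation and a dilation by $2/(1-r)$, the measure $P$ becomes the law of
\[
\xi^{(0)}+Z,\qquad Z=\sum_{i\ge1}r^i\big(\xi^{(i)}-E\xi^{(i)}\big).
\]
All proofs use these coordinates, in which $\alpha_0=I$. The values of $V_n$ in Theorems~\ref{T1} and~\ref{T2} refer to the original coordinates. Put
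\[
\sigma^2=\frac{r^2}{1-r^2},\qquad h=\frac r{1-r}.
\]
The coordinates of $Z$ are independent and centered. For $j<d$ we have $Z_j=\sum_{i\ge1}r^i\epsilon_{ji}$ with independent fair signs $\epsilon_{ji}$, so $EZ_j^2=\sigma^2$, $EZ_j^4\le3\sigma^4$ and $\frac r2\le\epsilon_{j1}Z_j\le h$. Also,
\[
EZ_d^2=\frac{4\kappa\sigma^2}{(1+\kappa)^2},\qquad-\frac{2\kappa h}{1+\kappa}\le Z_d\le\frac{2h}{1+\kappa}.
\]
Hoeffding's lemma \cite H, applied to each digit, gives
\begin{equation}\label{subg}
Ee^{\langle Z,v\rangle}\le e^{\sigma^2\|v\|^2/2},\quad\text{and hence}\quad E\langle Z,v\rangle^4\le C\sigma^4\|v\|^4 .
\end{equation}
Here and below $C$ denotes an absolute constant, not always the same.

Define $g(v)=\|Z\|^2-\|Z-v\|^2=2\langle Z,v\rangle-\|v\|^2$. As all $|Z_j|<1$, we have $V(I)=E\|Z\|^2$, and
\begin{equation}\label{gain}
V(I)-V(\alpha)=\sum_{\xi\in I}p_\xi\,E\max_{a\in\alpha}g(a-\xi).
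\end{equation}
Splitting replaces $\xi$ by $\xi\pm re_j$ for some $j<d$, where $e_j$ is the $j$th unit vector. The variable $\max_\pm g(\pm re_j)=2r|Z_j|-r^2$ is nonnegative and has mean $r^2$.

\begin{note}\label{mono}
If a set $\alpha$ of at most $2^d$ points beats $I$ in dimension $d$, then $\{-1,1\}\times\alpha$ beats $\{-1,1\}\times I$ in dimension $d+1$, since both errors increase by $\sigma^2$. Thus the dimensions in which $\alpha_0$ is optimal form an initial segment.
\end{note}

Given $t>0$, put $t_\xi=t$ for heavy $\xi$ and $t_\xi=\kappa t$ for light $\xi$, so that $p_\xi t_\xi=p_+t$ for all $\xi$. With $x_+=\max(x,0)$, define the continuous functions
\[
F_\xi(y)=E\Big(1+\frac{g(y-\xi)}{t_\xi}\Big)_+,\qquad F(y)=\sum_{\xi\in I}F_\xi(y).
\]
The function $F$ is our version of the contribution function of \cite{ABC,DM}.

\begin{lemma}\label{cert}
For every finite nonempty $\alpha\subset\R^d$,
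\begin{equation}\label{dual}
V(I)-V(\alpha)+2^dp_+t=\sum_\xi p_\xi E\max_{a\in\alpha}\big(t_\xi+g(a-\xi)\big)\le p_+t\sum_{a\in\alpha}F(a).
\end{equation}
In particular, if $F<1$ on $\R^d\setminus I$, then $I$ is the unique optimal set of $2^d$-means.
\end{lemma}

\begin{proof}
Use \eqref{gain}, and bound each maximum by the sum of the positive parts. If $F<1$ off $I$, then $F\le1$ everywhere. A set $\alpha$ of at most $2^d$ points with $V(\alpha)\le V(I)$ has $\sum_aF(a)\ge2^d$, and so equals $I$.
\end{proof}

The next lemma is a mean--variance bound of the type introduced by Scarf \cite{Sc}.

\begin{lemma}\label{one}
If $u=\|y-\xi\|^2$, then $\displaystyle F_\xi(y)\le1-\Big(1-\frac{\sigma^2}{t_\xi}\Big)\frac u{t_\xi+u}$.
\end{lemma}

\begin{proof}
Apply $x_+\le(x+c)^2/(4c)$ with $x=t_\xi+g(y-\xi)$ and $c=t_\xi+u$. This gives
\[
t_\xi F_\xi(y)\le\frac{E(t_\xi+\langle Z,y-\xi\rangle)^2}{t_\xi+u}\le\frac{t_\xi^2+\sigma^2u}{t_\xi+u}.\qedhere
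\]
\end{proof}

The remaining cubes will be handled by $x_+\le e^{x-1}$, which yields
\begin{equation}\label{cher}
F_\xi(y)\le\frac{e^{st_\xi-1}}{st_\xi}\,Ee^{sg(y-\xi)}\qquad(s>0).
\end{equation}

\begin{lemma}\label{flip}
Let $\xi,\eta\in I$, $u=\|y-\eta\|^2\le1$ and $s>0$. Suppose that $\eta_jZ_j\le H_j$ for every $j$ with $\xi_j\ne\eta_j$. Then
\[
Ee^{sg(y-\xi)}\le e^{(2s^2\sigma^2-s)u}\prod_{j:\,\xi_j\ne\eta_j}\exp\Big(\frac{(2-H_j)^2}{2\sigma^2}-4s(1-H_j)\Big).
\]
\end{lemma}

\begin{proof}
The expectation is a product over the coordinates. Fix $j$ and put $b=1-\eta_jy_j$. If $\xi_j=\eta_j$, the $j$th factor is at most $e^{(2s^2\sigma^2-s)b^2}$ by \eqref{subg}. Otherwise $y_j-\xi_j=\eta_j(2-b)$, and the logarithm of the factor is at most
\[
2sH_j(2-b)-s(2-b)^2=-4s(1-H_j)+2s(2-H_j)b-sb^2 .
\]
Now use $2s(2-H_j)b\le2s^2\sigma^2b^2+(2-H_j)^2/(2\sigma^2)$.
\end{proof}

\begin{note}
The value $s_0=1/(2\sigma^2)$ has a special role. Put $\chi(x)=e^{-x^2/2}\cosh x$ and
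\[
\psi(b)=Ee^{s_0(2bZ_1-b^2)}=\prod_{i\ge1}\chi\Big(\frac{r^ib}{\sigma^2}\Big),\qquad\psi_*(b)=Ee^{s_0(2bZ_d-b^2)},\qquad\theta=\psi(2).
\]
A random sign has variance at most one under any law. Hence the second derivatives of $\log\psi$ and $\log\psi_*$ lie in $[-\sigma^{-2},0]$. Both functions increase up to the value $1$ at $0$ and then decrease, and $\psi$ is even. By \eqref{cher},
\begin{equation}\label{prod}
F_\xi(y)\le\omega_\xi\,\psi_*(y_d-\xi_d)\prod_{j<d}\psi(y_j-\xi_j),\qquad\omega_\xi=\frac{e^{s_0t_\xi-1}}{s_0t_\xi}.
\end{equation}
For a given $y$ we write $b_j=1-|y_j|\le1$. Then $\dist(y,I)^2=\sum_jb_j^2$. For $j<d$, the factor $\psi(y_j-\xi_j)$ equals $\psi(b_j)$ if $\xi_j=\sgn y_j$, and $\psi(2-b_j)$ otherwise; we take $\sgn0=1$.
\end{note}

\section{Quantizers that beat the centroids}

Let $Q(x)$ be the probability that a standard normal variable exceeds $x$, and let $\Bin(m,p)$ denote a binomial variable.

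\begin{prop}\label{constr}
Let $d=m+\ell+1$ with $m\ge1$ and $\ell\ge3$, and let $0<\rho\le1$. Let $m_0,N\ge1$ and $0\le k_1,k_2\le m_0$ be integers, and let $x\ge0$ satisfy $NQ(x)\ge1$. Put $L=\binom{m_0}{k_1}\binom{m_0}{k_2}$ and
\begin{align*}
\Gamma&=\sigma^2x^2\,\frac{\ell-2}{\ell+x^2}-4k_1(1-r-r^2)-4k_2(1-r+r^2),\\
\delta&=2\Pr\big(\Bin(m,\tfrac14)<m_0\big)+\Pr\big(\Bin(L,\rho)<N\big).
\end{align*}
If
\begin{equation}\label{win}
\kappa(1-\rho)r^2+\Gamma>\delta(|\Gamma|+4),
\end{equation}
then $V_{2^d}<V(I)$. If moreover $\rho=1$, then $V_{2^d+k}<V(I)-kp_+r^2$ for $0\le k\le2^{d-1}$. The same conclusions hold in all higher dimensions.
\end{prop}

\begin{proof}
Let $G_\zeta$, for light $\zeta$, be independent standard Gaussian vectors in the span of $e_{m+1},\dots,e_{d-1}$, and let $Z'$ be the projection of $Z$ on this span. We build a random set $\alpha$, independent of $Z$. Keep each light vertex independently with probability $\rho$, and replace each kept $\zeta$ by $\zeta+\tau G_\zeta$, where $\tau$ is chosen below. Take all heavy vertices, and split as many of them along $e_{d-1}$ as there are discarded light vertices. Then $\alpha$ has at most $2^d$ points. The heavy cubes contribute at least $\kappa(1-\rho)r^2/(1+\kappa)$ to the mean of \eqref{gain}.

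Fix a light $\xi$. Say that $j\le m$ has type 1 if $(\epsilon_{j1},\epsilon_{j2})=(-\xi_j,-\xi_j)$, and type 2 if $(\epsilon_{j1},\epsilon_{j2})=(-\xi_j,\xi_j)$. If there are at least $m_0$ indices of each type, take the first $m_0$ of each. Changing the sign of $\xi$ at $k_1$ of those of type 1 and at $k_2$ of those of type 2 produces $L$ light vertices. Outside an event of probability at most $\delta$, these vertices are defined and at least $N$ of them are kept.

Condition on the digits $\epsilon_{j1},\epsilon_{j2}$, $j\le m$, and on the set of kept vertices. In the exceptional event, use the point $\xi+2e_d$, or the better of the two points that replace it. The conditional mean of $g(a-\xi)$ is then at least $-4$.

Otherwise list the first $N$ kept vertices among the $L$, in some fixed order. Choose the listed $\zeta$ that maximizes $\langle Z',G_\zeta\rangle$, and use $a=\zeta+\tau G_\zeta$. By orthogonality, $g(a-\xi)=g(\zeta-\xi)+g(\tau G_\zeta)$. The choice is independent of the remaining digits of $Z_1,\dots,Z_m$, so the conditional mean of $g(\zeta-\xi)$ is
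\[
-4k_1(1-r-r^2)-4k_2(1-r+r^2).
\]
Given $Z'$, the component of the chosen $G_\zeta$ along $Z'$ is distributed as the maximum $U$ of $N$ independent standard normal variables, and its orthogonal component is standard Gaussian. Put $\mu=EU$. The Gaussian Poincar\'e inequality gives $EU^2\le\mu^2+1$. Therefore, with $\tau=\mu E\|Z'\|/(\ell+\mu^2)$,
\[
Eg(\tau G_\zeta)\ge2\tau\mu E\|Z'\|-\tau^2(\ell+\mu^2)=\frac{\mu^2(E\|Z'\|)^2}{\ell+\mu^2}.
\]
By H\"older's inequality,
\[
(E\|Z'\|)^2\ge\frac{(E\|Z'\|^2)^3}{E\|Z'\|^4}\ge\frac{\ell^2\sigma^2}{\ell+2}\ge(\ell-2)\sigma^2 .
\]
The function $-\log(1-Q)$ is convex, and its value at $U$ is exponentially distributed with mean $1/N$. Jensen's inequality gives $Q(\mu)\le-\log(1-Q(\mu))\le1/N$, so $\mu\ge x$. Thus the conditional mean of $g(a-\xi)$ is at least $\Gamma$.

The light cubes have total mass $1/(1+\kappa)$. Hence the mean of \eqref{gain} is at least
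\[
\frac{\kappa(1-\rho)r^2+\Gamma-\delta(|\Gamma|+4)}{1+\kappa}>0,
\]
and some realization of $\alpha$ beats $I$. If $\rho=1$, no heavy cube has been split, and splitting $k$ of them along $e_{d-1}$ adds $kp_+r^2$ to this lower bound. Finally, increasing $m$ leaves $\Gamma$ unchanged and does not increase $\delta$.
\end{proof}

\begin{remark}
Take $\rho=1$, $k_1=1$, $k_2=0$, $N=m_0$ and $Q(x)=1/N$. Choosing first $m_0$, then $\ell$, and then $m$ large shows that $d_*(r,\kappa)$ is always finite.
\end{remark}

\section{Optimal sets of $2^d$-means for $r=\frac13$ and $\kappa=3$}

In this section $r=\frac13$, $\kappa=3$ and $t=\frac3{16}$. Thus $\sigma^2=\frac18$, $s_0=4$, $|Z_j|\le\frac12$ for $j<d$, and $-\frac34\le Z_d\le\frac14$. The inequality $\psi(b)\le\chi(8b/3)\chi(8b/9)$ gives the following bounds.
\[
\begin{array}{c|cccccccc}
b&3/8&1/2&7/10&1&9/8&13/10&3/2&2\\\hline
\psi(b)\le&0.936&0.832&0.574&0.198&0.105&0.036&0.008&4.4\cdot10^{-5}
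\end{array}
\]
The factor $\omega_\xi$ equals $\omega_+=\frac43e^{-1/4}<1.039$ for heavy $\xi$ and $\omega_-=\frac49e^{5/4}<1.552$ for light $\xi$. Put $A_\pm=\omega_\pm\psi_*(y_d\mp1)$. Treating the first digit of $Z_d$ exactly and the others by Hoeffding's lemma, we get $\psi_*(v)\le e^{-32v^2/9}(\frac34e^{4v/3}+\frac14e^{-4v})$, and hence a second table.
\[
\begin{array}{c|ccccc}
y_d&-3/4&-1/2&-1/4&0&1/4\\\hline
A_+\le&0.006&0.036&0.150&0.411&0.745\\
A_-\le&1.552&0.954&0.431&0.127&0.024
\end{array}
\]

\begin{lemma}\label{num}
For all $b\le1$,

$(i)$ $\psi(2-b)\le5\cdot10^{-5}+b^2/5$;

$(ii)$ $\psi(b)+4\psi(2-b)\le1+4\cdot10^{-4}$;

$(iii)$ $\omega_+\psi_*(b-2)\le0.006+0.3\,b^2$, provided that $b\le\frac34$.
\end{lemma}

\begin{proof}
For $b\le0$ all three follow from monotonicity and the tables. Let $b\ge0$ and $z=12.5\,b$. We have
\[
-(\log\psi)'(2)\le16-\tfrac83\tanh\tfrac{16}3-\tfrac89\tanh\tfrac{16}9<12.5,
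\]
so log-concavity gives $\psi(2-b)\le4.4\cdot10^{-5}e^z$.

$(i)$ For $b\le\frac15$, use $4.4e^z\le4.4(1+z+2z^2)\le5+128z^2$. On $[\frac15,1]$ the derivative of $\log\psi(2-b)$ is at least $8(2-b)-4\ge2/b$. Hence $\psi(2-b)\le\psi(1)b^2$ there.

$(ii)$ Integrating $-\chi'(x)\ge\frac13x^3(1-\frac12x^2)$ gives $1-\chi(x)\ge x^4/18$ on $[0,1]$. Thus $\psi(b)\le1-2.8\,b^4$ for $b\le\frac38$. Next, $e^{-z}(1+0.28z^4)\ge0.44$ on $[0,5]$. Indeed, this holds at the endpoints, and at a critical point $z>1.05$ and the value is $1.12z^3e^{-z}>0.45$. So for $b\le\frac38$,
\[
4\psi(2-b)\le4\cdot10^{-4}(1+0.28z^4)\le4\cdot10^{-4}+2.8\,b^4 ,
\]
as required. On $[\frac38,\frac12]$, $[\frac12,\frac7{10}]$ and $[\frac7{10},\frac78]$, monotonicity and the first table bound the left side of $(ii)$ by $0.968$, $0.976$ and $0.994$, respectively. On $[\frac78,\infty)$ the function $\psi$ is convex, because $(\log\psi)'\le-3$ and $(\log\psi)''\ge-8$ there. As $5\psi(1)<1$, this settles $[\frac78,1]$.

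$(iii)$ For $b\le\frac14$, use the second table. On $[\frac14,\frac34]$ the derivative of $\log\psi_*(b-2)$ is at least $8(2-b)-6\ge2/b$. Hence $\omega_+\psi_*(b-2)\le0.150\,(4b/3)^2$ there.
\end{proof}

\begin{prop}\label{thousand}
If $2\le d\le1000$, then $F(y)<1$ for all $y\notin I$.
\end{prop}

\begin{proof}
Let $\eta=(\sgn y_j)_j$, $u=\|y-\eta\|^2>0$ and $R=F(y)-F_\eta(y)$. By Lemma~\ref{one}, it is enough to have $R<B(u)$, where
\[
B(u)=\frac{16u}{9+48u}\ \text{ for heavy }\eta,\qquad B(u)=\frac{112u}{81+144u}\ \text{ for light }\eta .
\]
Both functions are increasing and concave, and $B(u)>u$ on $(0,\frac18]$.

Suppose first that $u\le\frac18$. Apply \eqref{cher} and Lemma~\ref{flip} with $s=2/u\ge16$. We may take $H_j=\frac12$, except that $H_d=\frac34$ when $\xi$ is heavy. The corresponding factors in Lemma~\ref{flip} are $e^{9-2s}$ and $e^{25/4-s}$. Summing separately over light and heavy $\xi\ne\eta$, we obtain
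\begin{align*}
R&\le\tfrac89u\,e^{17s/16-3}\big((1+e^{9-2s})^d-1\big)+\tfrac83u\,e^{11s/16-3}\big((1+e^{25/4-s})(1+e^{9-2s})^{d-1}-1\big)\\
&\le\big(890\,e^{6-15s/16}+2.7\,e^{13/4-5s/16}\big)u<0.6\,u<B(u).
\end{align*}

Now let $u\ge\frac18$, and put $\Pi(x)=\prod_{j<d}(\psi(b_j)+x\psi(2-b_j))$. Lemma~\ref{num}$(ii)$ and $\psi\le1$ give $\psi(b)+\psi(2-b)\le1+10^{-4}$. Therefore
\[
\Pi(1)<1.106,\qquad\Pi(4)<1.492,\qquad\Pi(1)-\Pi(0)\le1.106\big(0.05+\tfrac15(u-b_d^2)\big),
\]
the last by telescoping and Lemma~\ref{num}$(i)$. If $|y_d|\le\frac14$, the second table and monotonicity give $A_++A_-\le0.872$, and \eqref{prod} yields $F(y)\le0.872\cdot1.106<1$.

So let $|y_d|>\frac14$. Let $A$ be the one of $A_\pm$ whose sign is $\eta_d$, let $A'$ be the other, and put $\Psi(x)=(A+xA')\Pi(x)$. By \eqref{prod}, $F(y)\le\Psi(1)$ and $R\le\Psi(1)-\Psi(0)$. We may therefore assume that $\Psi(1)\ge1$. Since $\Psi$ is convex on $[0,\infty)$, we have $\Psi(1)-\Psi(0)\le\frac13(\Psi(4)-1)$. Thus
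\[
R\le\min\Big\{1.106\Big(A\big(0.05+\tfrac15(u-b_d^2)\big)+A'\Big),\ \tfrac13\big(1.492(A+4A')-1\big)\Big\}.
\]

If $\eta$ is heavy, then $A\le1.039$ and $A'\le0.024$, so $R\le\min\{0.085+0.23u,\ 0.232\}$. Here $B(\frac18)>0.133$ and $B(\frac12)>0.242$. By concavity the first bound is less than $B(u)$ on $[\frac18,\frac12]$, and the second is less than $B(u)$ for $u\ge\frac12$.

If $\eta$ is light, then $A\le1.552$, and $A'\le0.006+0.3\,b_d^2$ by Lemma~\ref{num}$(iii)$. Considering $y_d\le-\frac12$ and $-\frac12\le y_d\le-\frac14$ in turn gives $A+4A'\le1.696$. So $R\le\min\{0.093+0.344u,\ 0.511\}$. Here $B(\frac18)>0.141$ and $B(\frac65)>0.529$, and we conclude in the same way.
\end{proof}

\begin{theorem}\label{T1}
Let $r=\frac13$ and $\kappa=3$. If $2\le d\le1000$, then $\alpha_0$ is the unique optimal set of $2^d$-means, and $V_{2^d}=\frac{4d-1}{288}$. If $d\ge200000$, then $\alpha_0$ is not optimal.
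\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{thousand} and Lemma~\ref{cert}; the error in the original coordinates is $\frac19E\|Z\|^2$. For the second, apply Proposition~\ref{constr} with
\[
m=188000,\quad\ell=11999,\quad m_0=46000,\quad k_1=5,\quad k_2=0,\quad\rho=1,\quad x=9.5
\]
and $N=L=\binom{46000}5>1.7\cdot10^{21}$. We have $Q(x)\ge\frac x{1+x^2}(2\pi)^{-1/2}e^{-x^2/2}>10^{-21}$, and
\[
\Gamma=\frac{90.25}8\cdot\frac{11997}{12089.25}-\frac{100}9\in(0.08,0.09).
\]
Hoeffding's inequality gives $\delta\le2\exp(-2\cdot1000^2/188000)<10^{-4}$. Hence \eqref{win} holds.
\end{proof}

\section{Optimal sets of $n$-means for small similarity ratios}

Throughout this section $r$ is sufficiently small. How small depends only on the quantities declared to be fixed, and never on $d$. Since $\sigma^{-2}=r^{-2}-1$,
\begin{equation}\label{theta}
\theta=e^{-2/\sigma^2}\prod_{i\ge1}\cosh\frac{2r^i}{\sigma^2}\sim e^{2-2/r^2}\cdot\frac{e^{2/r}}2\cdot\cosh2=\frac{\log(1/r)}{D(r)} .
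\end{equation}
Put $\mathcal A_\xi=\{\xi\}\cup\{\xi\pm re_j:j<d\}$ for heavy $\xi$, and $\mathcal A_\xi=\{\xi\}$ for light $\xi$. If $j<d$ and $|v_j|\le\frac52$, then
\begin{equation}\label{shift}
g(v\pm re_j)\le g(v)+6r .
\end{equation}
For distinct $\xi,\zeta\in I$ we have $g(\zeta-\xi)\le-4(1-2h)$, and so
\begin{equation}\label{other}
g(a-\xi)\le-3\qquad(a\in\mathcal A_\zeta,\ \zeta\ne\xi).
\end{equation}
By \eqref{gain}, every member of $\mathcal S_k$ therefore has error exactly $V(I)-kp_+r^2$.

We first estimate $F$ near the vertices, and then away from them.

\begin{lemma}\label{near}
Suppose that $t\ge r^2$, $\kappa t\le2$ and $d\le e^{2/r^2}$. If $\eta\in I$, $a\in\mathcal A_\eta$ and $\|y-a\|\le\frac1{10}$, then $F(y)-F_\eta(y)\le e^{-1/r^2}\|y-a\|^2$.
\end{lemma}

\begin{proof}
By continuity we may assume that $u=\|y-a\|^2>0$. Apply Lemma~\ref{flip} to the point $y-a+\eta$, with $H_j=\frac18$ and $s=1/(4\sigma^2u)\ge25/\sigma^2$. Each factor in its product is at most $f=e^{2/\sigma^2-7s/2}$, and $df\le e^{-13s/4}$. Since $t_\xi+6r\le\frac94$, inequalities \eqref{cher} and \eqref{shift} give
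\[
\sum_{\xi\ne\eta}F_\xi(y)\le\frac{e^{9s/4-1}}{st}\,e^{s/2}\big((1+f)^d-1\big)\le\frac{2e^{-s/2}}{est}\le4u\,e^{-12/\sigma^2}\le u\,e^{-1/r^2}.\qedhere
\]
\end{proof}

For the splittings we need $t=r^2$, which is too small for Lemma~\ref{one} to be useful on heavy cubes. The substitute below adapts the hypercontractive proof of the Friedgut--Kalai--Naor theorem (see \cite{FKN} and \cite[Section~9.1]{O}). It uses Bonami's lemma: a polynomial $q$ of degree at most two in independent fair signs satisfies $\|q\|_4\le3\|q\|_2$. By H\"older's inequality, $\|q\|_2\le9\|q\|_1$ follows.

\begin{lemma}\label{split}
Fix $\kappa>1$, and let $t=r^2$. There is $c_\kappa>0$ such that $F_\xi(y)\le1-c_\kappa\min\{1,\dist(y,\mathcal A_\xi)^2\}$ for all $\xi$ and $y$.
\end{lemma}

\begin{proof}
For light $\xi$, use Lemma~\ref{one}. Let $\xi$ be heavy, and write $y=\xi+rw$, $Y=Z/r$, $u=\|w\|^2$ and $W=\langle Y,w\rangle$. Then $F_\xi(y)=ET_+$, where $T=1+2W-u$. By symmetry we may assume that $w_1\ge|w_j|$ for all $j<d$. Put $z=w-e_1$.

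Suppose first that $\|z\|\le\delta_0$, a small absolute constant. Then $T=2Y_1+2\langle Y,z\rangle-2z_1-\|z\|^2$ and $\epsilon_{11}Y_1\ge1-h$. Hence
\[
T_+-T\,1_{\{\epsilon_{11}=1\}}=(-\epsilon_{11}T)_+\le(2|\langle Y,z\rangle|-1)_+\le2\langle Y,z\rangle^4 .
\]
Also $E(T\,1_{\{\epsilon_{11}=1\}})=\frac12(1+2w_1-u)=1-\frac12\|z\|^2$. By \eqref{subg}, we can fix $\delta_0\le1$ so that $F_\xi(y)\le1-\frac14\|z\|^2$ in this case.

Now let $\|z\|>\delta_0$. Put $\Delta(x)=\dist(x,\{-1,u\})$ and $\gamma=\big(\frac{\kappa-1}{\kappa+1}\big)^2$. We have the identity $(1+u)T_+=(1+W)^2-\Delta(W)^2$, and $EW^2\le(1+\sigma^2)u-\gamma w_d^2$. Thus
\[
(1+u)(1-F_\xi(y))\ge\gamma w_d^2+E\Delta(W)^2-\sigma^2u .
\]
Let $W'=\sum_{j<d}w_j\epsilon_{j1}$. As $\Delta$ is $1$-Lipschitz, $E\Delta(W')^2\le2E\Delta(W)^2+2\sigma^2u+4w_d^2$. Therefore
\begin{equation}\label{def}
(1+u)(1-F_\xi(y))\ge\tfrac\gamma5\big(w_d^2+E\Delta(W')^2\big)-2\sigma^2u .
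\end{equation}
Let $q=(W'+1)(W'-u)$ and $u'=u-w_d^2$. Expanding $q$ in products of signs gives
\[
Eq^2\ge(1-u)^2u'+4\sum_{i<j<d}w_i^2w_j^2\ge u'\big((1-u)^2+u'-w_1^2\big).
\]
On the other hand $|q|\le\Delta(W')(1+u+|W'|)$, so $\|q\|_2\le9\|q\|_1\le18(1+u)\|\Delta(W')\|_2$. Hence
\[
324\big(w_d^2+E\Delta(W')^2\big)\ge w_d^2+\frac{u'\big((1-u)^2+u'-w_1^2\big)}{(1+u)^2}.
\]
The right side is at least $u/50$ if $w_d^2\ge u/2$ or $|u-1|\ge\frac12$. In the remaining case it is at least $\frac1{25}((1-u)^2+u-w_1^2)\ge\frac1{100}\|z\|^2$, because
\[
\|z\|^2\le(1-w_1^2)^2+u-w_1^2\le2(1-u)^2+4(u-w_1^2).
\]
So it is always at least $\delta_0^2u/150$. For small $r$, \eqref{def} now bounds $1-F_\xi(y)$ below by a multiple of $u/(1+u)$ that is positive and depends only on $\kappa$. Since $\dist(y,\mathcal A_\xi)\le\min\{\|w\|,\|z\|\}$, the lemma follows.
\end{proof}

Put $\phi_j=\psi(b_j)+\psi(2-b_j)$ for $j<d$, and $\phi_d=\psi_*(y_d-1)+\psi_*(y_d+1)\le2$. Then
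\[
\Phi:=\prod_{j\le d}\phi_j=\sum_\xi Ee^{s_0g(y-\xi)} .
\]

\begin{lemma}\label{psi}
$(i)$ If $b\le\frac12$ and $1\le K\le e^{1/r^2}$, then $\psi(b)+K\psi(2-b)\le1+(1+3r)K\theta$.

$(ii)$ There is an absolute $c_0>0$ such that $\phi_j\le e^{-c_0b_j^2/r^2}$ whenever $j<d$ and $|b_j|\ge\frac r3$, or $j=d$ and $|b_d|\ge\frac1{20}$.

In particular, $\phi_j\le1+(1+3r)\theta$ for all $j<d$.
\end{lemma}

\begin{proof}
$(i)$ If $b\le r^3$, then $\psi(2-b)\le\psi(2-r^3)\le\theta e^{2r^3/\sigma^2}\le(1+3r)\theta$, since $\cosh$ increases on $[0,\infty)$. If $r^3\le b\le\frac12$, then $\psi(b)\le\chi(r^4/\sigma^2)\le1-r^8/20$, whereas
\[
K\psi(2-b)\le K\psi(\tfrac32)\le K\exp\big(-s_0(\tfrac94-3h)\big)\le e^{-1/(10r^2)}\le r^8/20 .
\]

$(ii)$ The function $-x^{-2}\log\chi(x)$ has a positive lower bound on $|x|\ge\frac14$. Hence there is $c_0\in(0,\frac18]$ with $\psi(b)\le e^{-2c_0b^2/r^2}$ for $|b|\ge\frac r3$. Since $2(2-b)^2\ge1+b^2$ for $b\le1$, we get, for $j<d$,
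\[
\phi_j\le e^{-c_0b_j^2/r^2}\big(e^{-c_0/9}+e^{-c_0/r^2}\big)\le e^{-c_0b_j^2/r^2}.
\]
For $j=d$, the bound $|Z_d|\le2h$ gives $\phi_d\le2e^{-b_d^2/(4\sigma^2)}\le e^{-b_d^2/(8r^2)}$.
\end{proof}

The next proposition improves \eqref{prod} by a factor of order $r$, and this accounts for the logarithm in \eqref{D}. We use Esseen's inequality \cite E: if $T$ is a sum of independent variables $T_j$, and $T_j'$ is an independent copy of $T_j$, then
\[
\sup_x\Pr(x\le T\le x+1)\le C\Big(\sum_jE\min\{1,(T_j-T_j')^2\}\Big)^{-1/2}.
\]

\begin{prop}\label{far1}
If $r^2\le t\le2\sigma^2$ and $\dist(y,I)\ge\frac1{10}$, then $F(y)\le Cr\,e^{\kappa+(1+3r)d\theta}$.
\end{prop}

\begin{proof}
We have $\frac49\le s_0t_\xi\le\kappa$, so $\omega_\xi\le e^\kappa$. Lemma~\ref{psi} gives $\Phi\le2e^{(1+3r)d\theta}$. Let $\Lambda=\{j<d:|b_j|\le r/3\}$. If $\sum_{j\in\Lambda}b_j^2\le\frac1{400}$, then the coordinates covered by Lemma~\ref{psi}$(ii)$ have $\sum b_j^2\ge\frac1{400}$. The bound on $\Phi$ then improves by the factor $e^{-c_0/(400r^2)}$, and \eqref{prod} proves the claim.

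Suppose that $\sum_{j\in\Lambda}b_j^2>\frac1{400}$. Let $\widetilde P$ be the law on pairs $(\xi,Z)$ that has density $e^{s_0g(y-\xi)}/\Phi$ with respect to the product of counting measure and the law of $Z$. Under $\widetilde P$ the pairs $(\xi_j,Z_j)$ are independent. The variable $T=s_0(t_\xi+g(y-\xi))$ is a sum of functions $T_j$ of these pairs, with $s_0t_\xi$ included in $T_d$. Dividing the range of $T$ into unit intervals gives
\[
F(y)=\Phi\,\widetilde E\big(e\,\omega_\xi T_+e^{-T}\big)\le Ce^\kappa\Phi\,\sup_x\widetilde P(x\le T\le x+1).
\]
Let $j\in\Lambda$. The event $\xi_j=\sgn y_j$ has $\widetilde P$-probability at least $\frac12$. On it, $T_j$ differs by a constant from $\pm b_jZ_j/\sigma^2$, which is at most $\frac12$ in absolute value. So the conditional law of $Z_j$ has density at least $e^{-1}$ with respect to its original law. Hence
\[
\widetilde E\min\{1,(T_j-T_j')^2\}\ge\frac1{4e^2}\cdot\frac{2b_j^2}{\sigma^2}.
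\]
By Esseen's inequality, the supremum above is at most $Cr$.
\end{proof}

For large $\kappa$ we need a different estimate.

\begin{prop}\label{far2}
Fix $c<2$. Let $1\le\kappa\le c/r^2$, $t=(1+1/\kappa)\sigma^2$ and $d\le re^{-\kappa/2}/\theta$. If $\dist(y,I)\ge\frac1{10}$, then $F(y)<1$.
\end{prop}

\begin{proof}
Fix $c'$ with $\max(1,c)<c'<2$. Then $\sigma^2\le t_\xi\le c'$ and $\omega_\xi\le2e^{\kappa/2}$. Put $K=e^{\kappa/2}/r$, so that $K\le e^{1/r^2}$ and $dK\theta\le1$. Let $\Lambda=\{j<d:b_j>\frac12\}$. If $\Lambda$ has more than $8/c_0$ elements, then \eqref{prod} and Lemma~\ref{psi} give $F(y)\le Ce^{\kappa/2-2/r^2}<1$.

Otherwise, let $\Omega$ be the set of $\xi$ with $\xi_j=\sgn y_j$ for all $j<d$ outside $\Lambda$. It has at most $C$ elements. By \eqref{prod} and Lemma~\ref{psi},
\[
\sum_{\xi\notin\Omega}F_\xi(y)\le\frac{4e^{\kappa/2}}K\prod_{j<d,\ j\notin\Lambda}\big(\psi(b_j)+K\psi(2-b_j)\big)\le Cr .
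\]
For $\xi\in\Omega$, put $u_\xi=\|y-\xi\|^2\ge\frac1{100}$ and $W=2\langle Z,y-\xi\rangle$. If $u_\xi\le2t_\xi$, then
\[
F_\xi(y)\le(1-u_\xi/t_\xi)_++E|W|/t_\xi\le(1-u_\xi/c')_++40\sigma .
\]
If $u_\xi>2t_\xi$, then \eqref{subg} gives
\[
F_\xi(y)\le\sigma^{-2}E(W-u_\xi/2)_+\le8\sigma^{-2}u_\xi^{-3}EW^4\le C\sigma^2 .
\]
Thus $F(y)\le\sum_{\xi\in\Omega}(1-u_\xi/c')_++Cr$. Distinct vertices satisfy $u_\xi+u_\zeta\ge2$. Among any three vertices, two differ in at least two coordinates, and these satisfy $u_\xi+u_\zeta\ge4$. So the sum has at most two nonzero terms, and it is at most $\max\{1-\frac1{200},\,2-\frac2{c'}\}<1$.
\end{proof}

We now evaluate the construction of Section~3 for small $r$.

\begin{lemma}\label{asy}
Let $e^{1/(2r^2)}\le d\le e^{2/r^2}$, $r^2\le\rho\le1$ and $1\le k_1+k_2=O(\log\frac1r)$. In Proposition~\ref{constr} take $\ell=\lceil r^{-6}\rceil$, $m_0=\lfloor(1-r)m/4\rfloor$, $N=\lfloor\rho L/2\rfloor$ and $Q(x)=1/N$. Put
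\[
\lambda_1=m_0e^{-2(1-r-r^2)/\sigma^2},\qquad\lambda_2=m_0e^{-2(1-r+r^2)/\sigma^2}.
\]
Then $\lambda_1+\lambda_2\sim d\theta$ as $r\to0$, and
\[
\frac{\Gamma-\delta(|\Gamma|+4)}{2\sigma^2}\ge\log\Big(\rho\,\frac{\lambda_1^{k_1}\lambda_2^{k_2}}{k_1!\,k_2!}\Big)-\log\frac1r-O\Big(\log\log\frac1r\Big).
\]
\end{lemma}

\begin{proof}
Since $m_0\sim d/4$, we have $\lambda_1+\lambda_2\sim\frac d2e^{2-2/r^2+2/r}\cosh2\sim d\theta$ by \eqref{theta}. Next, $N\to\infty$ and $\log N=O(r^{-2}\log\frac1r)$. The relation $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives
\[
\tfrac12x^2=\log N-\tfrac12\log\log N+O(1)\ge\log(\rho L)-\log\tfrac1r-O(\log\log\tfrac1r).
\]
Moreover $x^4/\ell\to0$, so $x^2\frac{\ell-2}{\ell+x^2}=x^2-o(1)$, and $L\sim m_0^{k_1+k_2}/(k_1!\,k_2!)$. This proves the stated bound for $\Gamma/(2\sigma^2)$. Finally, $L\ge m_0$, so Chebyshev's inequality gives $\delta=O(1/(r^2d))$. As $\Gamma=O(\log\frac1r)$, we get $\delta(|\Gamma|+4)=o(\sigma^2)$.
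\end{proof}

\begin{theorem}\label{T2}
Fix $\kappa\ge1$ and $0<\eps<1$, and let $D(r)$ be given by \eqref{D}. The following hold for all sufficiently small $r$.

$(i)$ If $2\le d\le(1-\eps)D(r)$, then $\alpha_0$ is the unique optimal set of $2^d$-means. If in addition $\kappa>1$, then $\mathcal C_{2^d+k}=\mathcal S_k$ for $0\le k\le2^{d-1}$. In that case there are exactly $\binom{2^{d-1}}k(d-1)^k$ optimal sets, and
\[
V_{2^d+k}=\frac{(1-r)^2}4\Big(\Big(d-1+\frac{4\kappa}{(1+\kappa)^2}\Big)\frac{r^2}{1-r^2}-kp_+r^2\Big).
\]

$(ii)$ If $d\ge(1+\eps)D(r)$, then $\mathcal C_{2^d+k}\cap\mathcal S_k=\emptyset$ for $0\le k\le2^{d-1}$.
\end{theorem}

\begin{proof}
$(i)$ Take $t=2\sigma^2$ if $\kappa=1$, and $t=r^2$ if $\kappa>1$. By \eqref{theta} and Proposition~\ref{far1}, $F(y)\le Ce^\kappa r^{\eps/2}<1$ whenever $\dist(y,I)\ge\frac1{10}$. If $\kappa=1$, Lemmas~\ref{one} and~\ref{near} give $F<1$ at all other points off $I$, and Lemma~\ref{cert} applies.

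Let $\kappa>1$. If $\|y-\eta\|\le\frac1{10}$, apply Lemma~\ref{split} to $\eta$, and Lemma~\ref{near} to the point of $\mathcal A_\eta$ nearest to $y$. We conclude that $F\le1$ everywhere, with strict inequality off $\bigcup_\xi\mathcal A_\xi$. By \eqref{dual}, every set of at most $2^d+k$ points has error at least $V(I)-kp_+r^2$. The members of $\mathcal S_k$ attain this value.

Conversely, let $\alpha$ attain it. Then $\alpha$ has $2^d+k$ points, all in $\bigcup_\xi\mathcal A_\xi$, and equality holds in \eqref{dual}. Fix $\xi$. The number $t_\xi+g(a-\xi)$ is negative for $a\in\alpha\setminus\mathcal A_\xi$, by \eqref{other}. It is positive for $a=\xi$, and it equals $\pm2rZ_j\ne0$ for $a=\xi\pm re_j$. Equality in \eqref{dual} means that almost surely exactly one $a\in\alpha$ gives a positive number. The signs of $Z_1,\dots,Z_{d-1}$ are independent and fair, so $\alpha\cap\mathcal A_\xi$ is either $\{\xi\}$ or one pair $\{\xi+re_j,\xi-re_j\}$. Thus $\alpha\in\mathcal S_k$.

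$(ii)$ By the last assertion of Proposition~\ref{constr}, it suffices to verify \eqref{win} with $\rho=1$ for $d=\lceil(1+\eps)D(r)\rceil$. In Lemma~\ref{asy} we then have $\lambda_1+\lambda_2\sim(1+\eps)\log\frac1r$. Take $k_i=\lfloor\lambda_i\rfloor$. Stirling's formula gives $\log(\lambda_i^{k_i}/k_i!)\ge\lambda_i-O(\log\log\frac1r)$. So the lower bound in Lemma~\ref{asy} is at least $(\eps-o(1))\log\frac1r>0$.
\end{proof}

\begin{theorem}\label{T3}
$(i)$ Fix $0<c<2$. As $r\to0$, uniformly in $1\le\kappa\le c/r^2$,
\[
\log d_*(r,\kappa)=\frac2{r^2}-\frac2r-\frac\kappa2+O\Big(\log\frac1r\Big).
\]

$(ii)$ For every $0<r\le\frac13$ and $\kappa>2/r^2$, we have $d_*(r,\kappa)=1$.
\end{theorem}

\begin{proof}
$(i)$ Let $d\le re^{-\kappa/2}/\theta$ and $t=(1+1/\kappa)\sigma^2$. If $0<u=\dist(y,I)^2\le\frac1{100}$, then Lemmas~\ref{one} and~\ref{near} give
\[
F(y)\le1-\frac u{3(\kappa+1)}+ue^{-1/r^2}<1 .
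\]
Together with Proposition~\ref{far2} and Lemma~\ref{cert}, this shows that $\alpha_0$ is optimal.

Now let $d=\lceil r^{-4}e^{-\kappa/2}/\theta\rceil$. Apply Lemma~\ref{asy} with $\rho=r^2$, $k_1=1$ and $k_2=0$. We have $\lambda_1\ge d\theta/3$ and $\kappa(1-\rho)r^2/(2\sigma^2)\ge\frac\kappa2-2$. Therefore
\[
\frac{\kappa(1-\rho)r^2+\Gamma-\delta(|\Gamma|+4)}{2\sigma^2}\ge\log\frac1r-O\Big(\log\log\frac1r\Big)>0,
\]
and $d_*<d$ by Proposition~\ref{constr}. The assertion follows from \eqref{theta}.

$(ii)$ In any dimension $d\ge2$, replace two adjacent light vertices by their midpoint, and split one heavy cube. By \eqref{gain}, the error decreases by at least $p_-(\kappa r^2-2)>0$.
\end{proof}

\section{Some consequences and observations}

Above the critical dimension it does not help to distribute the points differently among the basic cubes, or to merge whole cubes. The following proposition applies in particular to $r=\frac13$, $\kappa=3$ and $d\ge200000$.

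\begin{prop}
Let $\kappa\sigma^2\le2$ and $d>d_*(r,\kappa)$. Every optimal set of $2^d$-means has a Voronoi region which, up to $P$-null sets, is neither contained in one basic cube nor a union of basic cubes.
\end{prop}

\begin{proof}
Let $\alpha$ be optimal. Its Voronoi regions $M_a$ overlap only in null sets (see \cite[Section~4]{GL1}). Take $t=\sigma^2$, so that $\sigma^2\le t_\xi\le2$. The middle term of \eqref{dual} equals $p_+t\sum_aH(a)$, where
\[
H(a)=\sum_\xi E\Big(\Big(1+\frac{g(a-\xi)}{t_\xi}\Big)1_{\{\xi+Z\in M_a\}}\Big).
\]
If $M_a$ lies in one cube, then $H(a)\le1$ by Lemma~\ref{one}. Suppose that $M_a$ is a union of $k\ge1$ cubes. Their centroids are at mutual distances at least $2$, so $\sum\|a-\xi\|^2\ge2(k-1)$, the sum being over these centroids. Hence $H(a)\le k-\frac12\sum\|a-\xi\|^2\le1$. If all regions were of these two kinds, \eqref{dual} would give $V(\alpha)\ge V(I)$, contrary to $d>d_*$.
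\end{proof}

\begin{remark}
No result of \cite{R1} has been used. The case $d=2$ of Theorem~\ref{T1} proves its statement on four-means without assuming that an optimal set is symmetric. The later steps of its induction formula need care even in the plane. It gives $V_8=\frac{31}{2592}$, but the two light centroids, together with a scaled copy of its three-point set in each heavy square, have error at most $\frac2{72}\cdot\frac7{32}+\frac2{24}\cdot\frac5{96}=\frac{27}{2592}$.
\end{remark}

\begin{remark}
We have not determined $d_*(\frac13,3)$ exactly, and for $k\ge1$ we have proved $\mathcal C_{2^d+k}=\mathcal S_k$ only for small $r$. The random sets of Proposition~\ref{constr} are not claimed to be optimal, and we do not know the optimal sets of $2^d$-means just above the dimension $D(r)$.
\end{remark}

\end{document}
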